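# The Price of Not Forgetting in Online Meta Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online meta learners are scored on the next task and on all past tasks. We determine when the two scores conflict, allowing the learner unlimited memory. Suppose its cumulative loss on past convex tasks must stay within $\Lambda$ of the best possible, where $T^{-1/2}\le\Lambda\le T^{1/2}$. For IID or randomly ordered tasks, the optimal dimension-free regret is $\Theta(T^{3/4}/\sqrt\Lambda)$. For smooth tasks it is $\Theta(\sqrt T+\sqrt T/\Lambda)$. Both rates improve on the $T/\Lambda$ given by stability theory. The improvement cannot be obtained round by round, because we also show that the stability bound is tight at any single prescribed round. Finally, on nonsmooth IID tasks the buffer-free method MOML forgets as little as any learner with $O(\sqrt T)$ regret, up to a constant factor in the worst case.

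## 1. Introduction

Acar, Zhu and Saligrama (2021) evaluate online meta learners with two metrics. The Current Task Metric (CTM) tests the meta model on a task it has not seen. The Long-Term Task Metric (LTM) tests it on all tasks seen so far. Their method, MOML, discards each task after its round and has a CTM guarantee. In their experiments it also competes in LTM with FTML (Finn et al., 2019), which stores every task.

Forgetting is usually blamed on limited memory or on a changing environment. We remove both causes. *If tasks are IID and the learner may store all of them, how much must it still forget in order to do well on the next one?*

**Contributions.** We answer this question up to absolute constants, for every forgetting budget $\Lambda$ and every level of smoothness. The table shows the range $T^{-1/2}\le\Lambda\le T^{1/2}$.

| Convex Lipschitz tasks | Optimal regret | $\Lambda$ for $o(T)$ regret | $\Lambda$ for $O(\sqrt T)$ regret |
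|---|---|---|---|
| Adversarial | $T/(1+\Lambda)$ | $\gg1$ | $\sqrt T$ |
| IID or random order | $T^{3/4}/\sqrt\Lambda$ | $\gg T^{-1/2}$ | $\sqrt T$ |
| IID or random order, 1-smooth | $\sqrt T+\sqrt T/\Lambda$ | $\gg T^{-1/2}$ | $1$ |

The last two rows are the main result (Theorems 1 and 2). Theorem 3 places MOML at the $\Lambda\asymp\sqrt T$ end of the second row for IID tasks. Theorems 4 and 5 show that the gain over the first row needs both the random order and the sum over rounds.

**Related work.**

*Upper bounds.* Regularized empirical risk minimization (ERM) on $n$ samples achieves training suboptimality $\epsilon$ and excess risk $O(\epsilon+1/(\epsilon n))$ (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2009). To our knowledge this is the best dimension-free tradeoff previously known. Theorem 1 replaces $1/(\epsilon n)$ by $\epsilon^{-1/2}n^{-3/4}$ on average over sample sizes, which is smaller whenever $\epsilon<n^{-1/2}$. Its proof starts from the be-the-leader inequality (Kalai & Vempala, 2005; see also Ross & Bagnell, 2011; Saha et al., 2012). It uses permutation symmetry in the spirit of Shamir (2016).

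*Lower bounds.* Shalev-Shwartz et al. (2009) showed that ERM can fail on convex problems. Feldman (2016) built bad minimizers in linear dimension from nearly orthogonal vectors. Linear dimension is essentially necessary for such a failure (Carmon et al., 2024).

The closest result is due to Burla & Livni (2026). At a fixed sample size $n$ and in linear dimension, all ERMs of accuracy about $n^{-3/2}$ can overfit. We quote it from memory, and no proof below relies on it. Theorem 2 borrows Feldman's vectors and the idea of linking them to an encoding of the sample. It adds one distribution that is hard in half of all rounds, with the optimal dependence on accuracy and smoothness. Theorem 5 raises the fixed-$n$ accuracy to the optimal order $1/n$, in polynomial dimension.

*Forgetting.* Koren et al. (2022) showed that one-pass SGD can generalize while fitting its training set poorly. Theorem 3 rules this out for MOML on average over rounds, using the nonexpansiveness method of Hardt et al. (2016). Lanzillotta et al. (2026) study the cost of retention in nonstationary environments, whereas our main lower bound is stationary.

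## 2. Setting

This section fixes the protocol, the metrics and the algorithms.

In round $t$ the learner outputs $\theta^t$ in the unit ball $\Theta\subset\mathbb R^d$. It then sees the whole function $\ell^t=f^t\circ U^t$, where $f^t$ is the task loss and $U^t$ is the adaptation map. The learner may be randomized and has unlimited memory and computation. Our hard instances take $U^t$ to be the identity.

**Assumption 1** *(Convexity and bounded gradients) Each $\ell^t:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $\Theta$ have norm at most $1$.*

**Assumption 2** *(Smoothness) Each $\nabla\ell^t$ is $L$-Lipschitz on $\mathbb R^d$. The value $L=\infty$ means that nothing is assumed.*

For gradient bound $G$ and radius $D$, measure regret and forgetting in units of $GD$, and replace $L$ by $LD/G$.

**Performance metrics.** The cumulative excess CTM and LTM are
$$R_T=\sum_{t=1}^T\ell^t(\theta^t)-\min_\Theta\sum_{t=1}^T\ell^t,\qquad \Gamma_t(\theta)=\sum_{s=1}^t\ell^s(\theta)-\min_\Theta\sum_{s=1}^t\ell^s .$$
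We write $\Gamma_t=\Gamma_t(\theta^{t+1})$ and call $\bar\Gamma_T=\frac1T\sum_{t\le T}\Gamma_t$ the *forgetting*. Our main upper bound keeps every $\Gamma_t$ below $\Lambda$ with certainty. Our regret lower bounds assume only $E\bar\Gamma_T\le\Lambda$.

For IID tasks let $F=E[\ell^t-\ell^t(0)]$ and $F^*=\min_\Theta F$. Since $\theta^t$ is independent of $\ell^t$,
$$ER_T\ge\sum_{t=1}^T E\big[F(\theta^t)-F^*\big].\tag{1}$$

**Algorithm 1** *(Regularized leader).* Output $\theta^{t+1}=\arg\min_\Theta H_t$, where $H_t=\sum_{s\le t}\ell^s+\frac\alpha2\|\cdot\|^2$. In particular, $\theta^1=0$.

**Algorithm 2** *(MOML, with its inner problem solved exactly over $\Theta$).* Start from $\theta^1=w^1=\lambda^0=0$ and set
$$\theta^{t+1}=\arg\min_{\theta\in\Theta}\ \ell^t(\theta)-\langle\lambda^{t-1},\theta\rangle+\tfrac\alpha2\|\theta-w^t\|^2,$$
$$\lambda^t=\lambda^{t-1}-\alpha(\theta^{t+1}-w^t),\qquad w^{t+1}=\tfrac12\big(w^t+\theta^{t+1}-\lambda^t/\alpha\big).$$

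For either algorithm, $\Delta_t=\|\theta^{t+1}-\theta^t\|$, and $\theta^*$ minimizes $\sum_{t\le T}\ell^t$ over $\Theta$.

## 3. Stochastic Analysis

We show that for every $\Lambda>0$ and $L\in[0,\infty]$ the optimal regret has order
$$\Phi=\sqrt T+T\min\{\sqrt\sigma,\ L\sigma\},\qquad\text{where}\quad \sigma=\min\Big\{1,\frac1{\Lambda\sqrt T}\Big\}.$$

### 3.1. Regret of the Regularized Leader

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 1 with $\alpha=4\min\{\Lambda,\sqrt T\}$ has $\Gamma_t\le\Lambda$ for all $t$. If the tasks are IID or arrive in uniformly random order, then $ER_T\le11\,\Phi$.*

The idea is that every large move of the leader makes the look-ahead sequence $\theta^{t+1}$ gain on the comparator. In random order the look-ahead sequence can gain only $O(\sqrt T)$ in total, so large moves are rare.

*Proof.* We use one pathwise lemma and one probabilistic lemma.

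**Lemma 1** *On every task sequence, Algorithm 1 has $\Gamma_t\le\alpha/4$ and*
$$\sum_{t=1}^T\big(\ell^t(\theta^{t+1})-\ell^t(\theta^*)\big)+\frac\alpha2\sum_{t=1}^T\Delta_t^2\le\frac\alpha2.\tag{2}$$
*Consequently, $R_T\le\frac\alpha2+\sum_t(\Delta_t-\frac\alpha2\Delta_t^2)\le\frac\alpha2+\frac T{2\alpha}$.*

This proves the first claim. For the second, condition on the multiset of tasks, so that only their order is random and $\theta^*$ is fixed. By optimality of $\theta^*$, we can attach to each task a subgradient at $\theta^*$ so that their mean $\bar g$ satisfies
$$e^0(\theta):=\langle\bar g,\theta-\theta^*\rangle\ge0\quad\text{on }\Theta.$$
Let $g^t$ be the subgradient of the task in position $t$, and let $\xi^t=g^t-\bar g$. Then $\sum_t\xi^t=0$ and
$$\ell^t(\theta)-\ell^t(\theta^*)=e^t(\theta)+e^0(\theta)+\langle\xi^t,\theta-\theta^*\rangle,\tag{3}$$
where $e^t(\theta)=\ell^t(\theta)-\ell^t(\theta^*)-\langle g^t,\theta-\theta^*\rangle$ is nonnegative on $\mathbb R^d$.

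**Lemma 2** *Both $\sum_t|E\langle\xi^t,\theta^{t+1}\rangle|$ and $\sum_t|E\langle\xi^t,\theta^t\rangle|$ are at most $2\sqrt T$.*

Assume first that $\Lambda\le\sqrt T$. Substituting (3) in (2) and applying Lemma 2 gives
$$\sum_{t=1}^TE\Big[e^t(\theta^{t+1})+e^0(\theta^{t+1})+\frac\alpha2\Delta_t^2\Big]\le\frac\alpha2+2\sqrt T\le4\sqrt T.\tag{4}$$
All three terms are nonnegative, and $\Delta_t\le2$. Hence
$$\sum_tE\Delta_t^2\le\min\{4T,\ 1+\sqrt T/\Lambda\}\le4T\sigma.\tag{5}$$
Lemma 1 and Cauchy–Schwarz now yield
$$ER_T\le\frac\alpha2+\sum_tE\Delta_t\le2\sqrt T+2T\sqrt\sigma.\tag{6}$$

If $L<\infty$, then $e^t$ is nonnegative and $L$-smooth, so $\|\nabla e^t\|^2\le2Le^t$. Therefore
$$e^t(\theta^t)\le e^t(\theta^{t+1})+\sqrt{2Le^t(\theta^{t+1})}\,\Delta_t+\tfrac L2\Delta_t^2\le2e^t(\theta^{t+1})+L\Delta_t^2.$$
Also $\sum_te^0(\theta^t)\le1+\sum_te^0(\theta^{t+1})$, because $e^0(0)\le1$. Sum (3) at $\theta=\theta^t$ and use (4), (5) and Lemma 2:
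$$ER_T\le8\sqrt T+4LT\sigma+1+2\sqrt T\le11\sqrt T+4LT\sigma.$$
Together with (6), this proves the theorem for $\Lambda\le\sqrt T$. For larger $\Lambda$ the algorithm is the same as for $\Lambda=\sqrt T$, and (6) gives $ER_T\le4\sqrt T$. □

The two lemmas remain.

**Proof of Lemma 1.** Strong convexity gives, for $\theta\in\Theta$,
$$H_t(\theta)\ge H_t(\theta^{t+1})+\tfrac\alpha2\|\theta-\theta^{t+1}\|^2.$$
Rearranging,
$$\sum_{s\le t}\big(\ell^s(\theta^{t+1})-\ell^s(\theta)\big)\le\alpha\langle\theta^{t+1},\theta-\theta^{t+1}\rangle\le\alpha/4.$$
The same inequality for $H_{t-1}$ gives
$$H_t(\theta^{t+1})\ge\ell^t(\theta^{t+1})+H_{t-1}(\theta^t)+\tfrac\alpha2\Delta_t^2.$$
Telescoping and using $H_T(\theta^{T+1})\le H_T(\theta^*)$ proves (2). The regret bound follows from $\ell^t(\theta^t)-\ell^t(\theta^{t+1})\le\Delta_t$. □

**Proof of Lemma 2.** We have $E\|\xi^t\|^2\le1$. The $\xi^t$ are exchangeable and sum to zero, so $E\langle\xi^s,\xi^t\rangle\le0$ for $s\ne t$. Thus their mean over any $k$ fixed positions has expected norm at most $k^{-1/2}$.

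The model $\theta^{t+1}$ is invariant under permutations of the first $t$ tasks. Hence
$$|E\langle\xi^t,\theta^{t+1}\rangle|=\Big|E\Big\langle\frac1t\sum_{s\le t}\xi^s,\theta^{t+1}\Big\rangle\Big|\le t^{-1/2}.$$
Likewise, $\theta^t$ is invariant under permutations of tasks $t,\dots,T$, so $|E\langle\xi^t,\theta^t\rangle|\le(T-t+1)^{-1/2}$. Sum over $t$. □

### 3.2. Lower Bound for IID Tasks

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all $T$, $\Lambda>0$ and $L\in[0,\infty]$, there is a task distribution in dimension at most $450T$, satisfying Assumptions 1 and 2, on which every learner with $E\bar\Gamma_T\le\Lambda$ has $ER_T\ge c\,\Phi$.*

The learner may know the distribution. Since an IID sequence is a mixture of random orders, the rate is also optimal in the random order model.

*Proof.* The hard distribution is supplied by the next lemma.

**Lemma 3** *Let $T\ge10^4$ and $L\ge45/\sqrt T$. Let $j\in[1,T]$ be an integer and put $r=1/(2\sqrt j)$. There is a distribution in dimension at most $450T$, satisfying Assumptions 1 and 2, such that for each $t\in[T/2,T]$ the following holds with probability at least $1/2$. For all $\theta\in\Theta$,*
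$$\Gamma_t(\theta)\le\frac{j}{2^{18}\sqrt T}\quad\Longrightarrow\quad F(\theta)-F^*\ge\frac{\min\{r,Lr^2\}}{64}-\frac{25}{\sqrt T}.$$

Let $W=\min\{\sqrt\sigma,L\sigma\}$. If $W\le2^{37}/\sqrt T$, use the one-dimensional losses $\pm\theta$ with fair signs. Every learner has expected loss $0$, so $ER_T\ge\sqrt{T/2}$ by Khintchine's inequality. This is $\Omega(\Phi)$.

Otherwise take $j=\lceil2^{22}/\sigma\rceil\le2^{23}/\sigma$. The hypotheses of Lemma 3 follow from $2^{37}/\sqrt T<W\le\min\{1,\sqrt\sigma,L\}$. The threshold in the lemma is at least $16\Lambda$. Since $r^2\ge2^{-25}\sigma$, the excess risk in its conclusion is at least
$$2^{-31}W-25/\sqrt T\ge2^{-32}W.$$

Markov's inequality gives $\sum_t\Pr(\Gamma_t>16\Lambda)\le T/16$. There are at least $3T/8$ integers $t\in[T/2,T-1]$. So the expected number of such $t$ with $F(\theta^{t+1})-F^*\ge2^{-32}W$ is at least $3T/16-T/16=T/8$. By (1),
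$$ER_T\ge2^{-35}TW\ge2^{-36}\Phi.\qquad\square$$

To prove Lemma 3 we need a smoothed maximum that is exact wherever one piece wins by a margin. This is a standard device from smooth convex interpolation (Taylor et al., 2017).

**Proposition 1** *Let $a_i$ be finitely many affine functions with slopes $g_i$, and let $\beta>0$. There is a convex $\beta$-smooth function $\mathrm{sm}_\beta\{a_i\}\ge\max_ia_i$ whose gradients lie in the convex hull of the $g_i$. It equals $a_k$ at every point where $a_k-a_i\ge\|g_k-g_i\|^2/(2\beta)$ for all $i$.*

**Proof of Lemma 3.** The model has $j$ blocks. In each block, one part records which tasks have appeared. A weak coupling steers a second part towards a codeword for that set, and this codeword is costly for the unseen tasks of the block.

*Construction.* Let $m=\lceil8T/j\rceil$ and $N=jm\in[8T,9T]$. Choose unit vectors $v_A\in\mathbb R^{49m}$, indexed by $A\subseteq[m]$, with $\langle v_A,v_{A'}\rangle\le1/4$ for $A\ne A'$. They exist because normalized random sign vectors fail with probability at most $4^me^{-49m/32}<1$, by Hoeffding's inequality.

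For $x\in\mathbb R^m$ and $y\in\mathbb R^{49m}$ define
$$a_A(x,y)=\tfrac12\langle\mathbf 1_A,x\rangle-\tfrac1{32}\langle v_A,y\rangle,$$
$$P(x,y)=\tfrac12\|x+\tfrac14\mathbf 1\|^2+\tfrac1{64}\|y\|^2+\mathrm{sm}_4\{a_A:A\subseteq[m]\}(x,y).$$
For $i\in[m]$, let $h_i(y)$ be $\mathrm{sm}_2$ applied to the zero function and the functions $\langle v_A,y\rangle-\frac12$ with $i\notin A$. Proposition 1 gives
$$h_i\ge0,\qquad h_i(0)=0,\qquad h_i(v_A)=0\ \text{ if }i\in A.\tag{7}$$

Write $\theta=(X/(3\sqrt N),\ rY)$, where $X$ and $Y$ consist of blocks $X_b\in\mathbb R^m$ and $Y_b\in\mathbb R^{49m}$ for $b\in[j]$. The dimension is $50N\le450T$. Put
$$\gamma=\frac1{6\sqrt N},\qquad\kappa=\frac{\min\{r,Lr^2\}}4,\qquad Q(\theta)=\frac\gamma T\sum_bP(X_b,Y_b).$$
A task is a uniformly random pair $(b,i)\in[j]\times[m]$, with loss
$$\ell_{b,i}(\theta)=-\gamma X_{b,i}+Q(\theta)+\kappa h_i(Y_b).$$

*Checking the assumptions.* All three terms are convex. As functions of $\theta$, they have the following bounds.

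- The first term is linear with gradient norm $1/2$.
- The third term has gradient norm at most $\kappa/r\le1/4$ and smoothness $2\kappa/r^2\le L/2$.
- The map $\theta\mapsto(X,Y)$ has operator norm $3\sqrt N$, the function $P$ is 5-smooth, and $\|\nabla P(0)\|\le\sqrt m$. So $Q$ has smoothness $45\gamma N/T\le22.5/\sqrt T\le L/2$. Moreover $\|\nabla Q(0)\|\le3\gamma N/T\le1.5/\sqrt T$, which gives $\|\nabla Q\|\le24/\sqrt T\le1/4$ on $\Theta$.

Hence Assumptions 1 and 2 hold. The mean of the linear terms has gradient norm $1/(2\sqrt N)$. Therefore, on $\Theta$,
$$F(\theta)-F^*\ge F(\theta)-F(0)\ge\frac\kappa N\sum_{b,i}h_i(Y_b)-\frac{25}{\sqrt T}.\tag{8}$$

*Locating the leader.* Fix $t$ and let $\tau=t/T\in[1/2,1]$. Let $n_{b,i}$ count the occurrences of $(b,i)$ among the first $t$ tasks, and let $S_b=\{i:n_{b,i}\ge1\}$.

In $\sum_{s\le t}\ell^s$, drop the $h_i$ terms and replace the smoothed maximum of block $b$ by $a_{S_b}$. This gives a quadratic minorant $q$. Its minimizer $\hat\theta$ has
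$$\hat X_{b,i}=\frac{n_{b,i}}\tau-\frac14-\frac12\mathbf 1_{S_b}(i),\qquad\hat Y_b=v_{S_b},$$
and completing the square shows that
$$q(\theta)-q(\hat\theta)\ge\frac\gamma{128}\sum_b\|Y_b-v_{S_b}\|^2.\tag{9}$$

We claim that $q(\hat\theta)=\sum_{s\le t}\ell^s(\hat\theta)$. The dropped terms vanish at $\hat\theta$ by (7). Also $\hat X_{b,i}\ge1/4$ on $S_b$, and $\hat X_{b,i}=-1/4$ off $S_b$. So if $k=|A\triangle S_b|\ge1$, then at $(\hat X_b,\hat Y_b)$,
$$a_{S_b}-a_A\ge\frac k8-\frac1{16}\ge\frac k{16}.$$
The squared distance between the two slopes is at most $k/4+1/256\le k/2$. Proposition 1 with $\beta=4$ now proves the claim.

Next, $E\sum n_{b,i}^2\le t+t^2/N\le2T$. So with probability at least $1/2$ we have $\sum n_{b,i}^2\le4T\le N/2$. On this event,
$$\|\hat X\|^2\le N/16+4\sum n_{b,i}^2\le3N,$$
and hence $\|\hat\theta\|^2\le\frac13+\frac14<1$. Thus $\hat\theta\in\Theta$, and $\Gamma_t(\theta)\ge q(\theta)-q(\hat\theta)$ for every $\theta$.

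*Near-leaders are bad.* On that event, suppose $\Gamma_t(\theta)\le2^{-18}j/\sqrt T$, which is at most $2^{-13}\gamma j$. By (9), $\sum_b\|Y_b-v_{S_b}\|^2\le j/64$. So at most $j/4$ blocks have $\|Y_b-v_{S_b}\|>1/4$. Since $t\le N/8$, at most $j/4$ blocks have $|S_b|>m/2$.

In every remaining block, each $i\notin S_b$ satisfies
$$h_i(Y_b)\ge\langle v_{S_b},Y_b\rangle-\tfrac12\ge\tfrac14.$$
There are at least $N/4$ such pairs $(b,i)$. By (8), $F(\theta)-F^*\ge\kappa/16-25/\sqrt T$. □

**Proof of Proposition 1.** Take the Moreau envelope
$$\mathrm{sm}_\beta\{a_i\}(x)=\min_y\Big\{\max_i\Big(a_i(y)+\frac{\|g_i\|^2}{2\beta}\Big)+\frac\beta2\|y-x\|^2\Big\}.$$
It is convex and $\beta$-smooth, and its gradients are subgradients of the inner maximum. By the minimax theorem it equals
$$\max_p\Big\{\sum_ip_ia_i(x)+\frac1{2\beta}\sum_ip_i\|g_i-g_p\|^2\Big\},\qquad g_p=\sum_ip_ig_i,$$
where $p$ ranges over probability vectors. Point masses give the lower bound. The equality case follows from $\sum_ip_i\|g_i-g_p\|^2\le\sum_ip_i\|g_i-g_k\|^2$. □

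### 3.3. Forgetting of MOML

**Theorem 3** *Under Assumption 1, Algorithm 2 with $\alpha=\sqrt T$ has $R_T\le8\sqrt T$. On IID tasks it also has $E\bar\Gamma_T\le17\sqrt T$.*

By Theorem 2 with $L=\infty$, a learner with $O(\sqrt T)$ regret on all IID instances forgets $\Omega(\sqrt T)$ on one of them. In this worst-case sense, storing tasks cannot improve the order of MOML's forgetting without worsening the order of its regret.

The regret bound and identity (11) below are due to Acar et al. (2021). We rederive them on $\Theta$.

*Proof.* The forgetting bound rests on a stability property.

**Lemma 4** *Algorithm 2 satisfies $R_n\le\alpha+25n/(4\alpha)$ for every $n$. Replacing one task moves each iterate by at most $2/\alpha$.*

The first part gives $R_T\le8\sqrt T$. Normalize $\ell^s(0)=0$. Replacing task $s\le t$ by an independent copy shows that $E\ell^s(\theta^{t+1})\le EF(\theta^{t+1})+2/\alpha$.

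Algorithm 1 with parameter $\sqrt t$ has expected loss at least $tF^*$ over $t$ rounds, and its regret is at most $\sqrt t$ by Lemma 1. So $E\min_\Theta\sum_{s\le t}\ell^s\ge tF^*-\sqrt t$. It follows that
$$E\Gamma_t\le t\,E[F(\theta^{t+1})-F^*]+2t/\alpha+\sqrt t.$$
Average over $t$ and apply (1) with horizon $T+1$. This gives $E\bar\Gamma_T\le ER_{T+1}+3\sqrt T\le17\sqrt T$. □

**Proof of Lemma 4.** Put $\mu^t=\lambda^t/(2\alpha)$ and $\rho^t=w^{t+1}+\mu^t$, both zero for $t\le0$. The updates become
$$\rho^t=\rho^{t-1}-\mu^t,\qquad\theta^{t+1}=\rho^{t-1}+\mu^{t-1}-2\mu^t=\rho^{t-2}-2\mu^t.\tag{10}$$
Here $\theta^{t+1}$ is the proximal point of $\rho^{t-2}$ for $\ell^t/\alpha$ restricted to $\Theta$. The vector $2\alpha\mu^t$ is a subgradient of the restricted loss at $\theta^{t+1}$.

For any sequences obeying (10), expanding $\mathcal E^t=\|\rho^t\|^2+\|\mu^t\|^2$ gives
$$\mathcal E^t-\mathcal E^{t-1}=-2\langle\mu^t,\theta^{t+1}\rangle-\|\mu^t\|^2-\|\mu^t-\mu^{t-1}\|^2.\tag{11}$$
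Apply (11) after subtracting a comparator $u\in\Theta$ from every $\rho$ and $\theta$. By convexity,
$$\sum_{t\le n}\big(\ell^t(\theta^{t+1})-\ell^t(u)\big)\le\alpha-\alpha\sum_{t\le n}\|\mu^t\|^2.$$
Since $\theta^{t+1}-\theta^t=-2\mu^t+2\mu^{t-1}-\mu^{t-2}$, we have $\sum\Delta_t\le5\sum\|\mu^t\|$. The inequality $5x-\alpha x^2\le25/(4\alpha)$ now proves the regret bound.

For stability, consider the differences, denoted by $\delta$, between two runs whose tasks disagree only in round $s$. These differences obey (10). In round $s$ the two $\alpha$-strongly convex objectives differ by a 2-Lipschitz function. So $\|\delta\theta^{s+1}\|\le2/\alpha$, and the differences have $\mathcal E^s\le2/\alpha^2$.

For $t>s$, monotonicity of subgradients gives $\langle\delta\mu^t,\delta\theta^{t+1}\rangle\ge0$, so $\mathcal E^t$ does not increase. Proximal maps are nonexpansive, and hence $\|\delta\theta^{t+1}\|\le\|\delta\rho^{t-2}\|\le\sqrt2/\alpha$. □

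## 4. Ablative Analysis

Theorem 1 uses a random order and a sum over rounds. This section removes each in turn, and the classical tradeoff returns in both cases.

### 4.1. Adversarial Order

**Theorem 4** *For arbitrary task sequences under Assumption 1, the minimax expected regret subject to $E\bar\Gamma_T\le\Lambda$ has order $\sqrt T+T/(1+\Lambda)$. The lower bound holds for linear losses in dimension one.*

*Proof.* Lemma 1 and the trivial bound $R_T\le2T$ give the upper bound. Fair signs give the $\sqrt T$ lower bound. This suffices if $M:=\lceil48(1+\Lambda)\rceil^2$ exceeds $T$, so assume $M\le T$.

Let $\ell^t(\theta)=-\zeta_t\theta$ with $\zeta_t\in\{\pm1\}$, and let $Z_t=\sum_{s\le t}\zeta_s$. Draw the signs so that $E[\zeta_{t+1}\mid\zeta_1,\dots,\zeta_t]=-Z_t/M$. This rule keeps $|Z_t|\le M$. Since $\Gamma_t=|Z_t|-Z_t\theta^{t+1}$,
$$E\ell^{t+1}(\theta^{t+1})=\frac{E|Z_t|-E\Gamma_t}M.$$

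The recursion $EZ_{t+1}^2=(1-2/M)EZ_t^2+1$ gives $EZ_t^2\le M/2$ for all $t$, and $EZ_t^2\ge M/4$ for $t\ge M/2$. Next, $EZ_{t+1}^4\le(1-4/M)EZ_t^4+3M+1$ gives $EZ_t^4\le M^2$. By Hölder's inequality, for $t\ge T/2$,
$$E|Z_t|\ge\frac{(EZ_t^2)^{3/2}}{(EZ_t^4)^{1/2}}\ge\frac{\sqrt M}8.$$
At least $T/3$ integers lie in $[T/2,T-1]$, and the best comparator has loss at most $0$. Therefore
$$ER_T\ge\frac TM\Big(\frac{\sqrt M}{24}-\Lambda\Big)\ge\frac T{48\sqrt M}.\qquad\square$$

### 4.2. A Single Round

**Theorem 5** *For integers $1\le j\le n/8$, there is a distribution in dimension $O(n^3\log n)$, satisfying Assumption 1, such that with probability at least $1/2$, every $\theta\in\Theta$ satisfies*
$$\Gamma_n(\theta)\le\frac{\sqrt j}{128}\quad\Longrightarrow\quad F(\theta)-F^*\ge\frac1{256\sqrt j}.$$

Thus, for $1/n\lesssim\epsilon\lesssim1/\sqrt n$, all $\epsilon$-approximate ERMs can have excess risk $\Omega(1/(\epsilon n))$. This matches the stability bound, so no worst-case guarantee for individual rounds can imply Theorem 1.

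*Proof.* Let $N=n^2$ and $\delta=\sqrt j/(64(n+j))$. We build $N$ losses such that any $n$ of them vanish together, while any $n+j$ of them have a large sum. Below, $S$ and $B$ range over subsets of $[N]$ of sizes $n$ and $n+j$, respectively.

**Lemma 5** *In dimension $O(n^3\log n)$ there are vectors $\theta_S$ and $g_{B,z}$, for $z\in B$, all of norm at most $1$, such that*
$$\sum_{z\in B}g_{B,z}=0,\qquad\langle g_{B,z},\theta_S\rangle\ge\delta\quad\text{for }z\in B\cap S.$$

Draw $z$ uniformly from $[N]$ and let
$$\ell_z(\theta)=\max\Big\{0,\ \max_{B\ni z}\big(\delta-\langle g_{B,z},\theta\rangle\big)\Big\}.$$
With probability at least $1/2$, the first $n$ tasks are distinct and form a set $S$. Their losses vanish at $\theta_S$, so $\Gamma_n(\theta)=\sum_{z\in S}\ell_z(\theta)$.

For every $B$ and $\theta$ we have $\sum_{z\in B}\ell_z(\theta)\ge|B|\delta=\sqrt j/64$. Averaging over $B\supset S$ gives
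$$\Gamma_n(\theta)+\frac j{N-n}\sum_{z\notin S}\ell_z(\theta)\ge\frac{\sqrt j}{64}.$$
If $\Gamma_n(\theta)\le\sqrt j/128$, then
$$E_z\ell_z(\theta)\ge\frac{1-1/n}{128\sqrt j}\ge\frac7{1024\sqrt j}.$$
On the other hand, $\ell_z(0)=\delta\le2/(1024\sqrt j)$ for every $z$. Subtracting proves the theorem. □

**Proof of Lemma 5.** For $k\ge1$ there are unit vectors $\phi_A^k$, indexed by $A\subseteq[N]$, with
$$\langle\phi_A^k,\phi_{A'}^k\rangle=e^{-|A\triangle A'|/k}.$$
To obtain them, fix two planar unit vectors with inner product $e^{-1/k}$. Take $N$-fold tensor products, choosing each factor according to membership in $A$. Define
$$\psi_{B,z}^k=\frac1{|B|}\sum_{y\in B}\big(\phi_{B\setminus\{y\}}^k-\phi_{B\setminus\{z\}}^k\big).$$
Then $\sum_{z\in B}\psi_{B,z}^k=0$ and $\|\psi_{B,z}^k\|^2\le2(1-e^{-2/k})\le4/k$.

Let $z\in B\cap S$ and $h=|B\triangle S|\in[j,N]$. Deleting $y$ from $B$ raises the distance to $S$ by one if $y\in S$, and lowers it by one otherwise. Since $|B\setminus S|\ge h/2$,
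$$\langle\psi_{B,z}^k,\phi_S^k\rangle=\frac{|B\setminus S|}{|B|}\,e^{-h/k}\,2\sinh(1/k)\ge\frac{(h/k)e^{-h/k}}{|B|}.\tag{12}$$

Combine the scales $k_i=2^ij$, for $0\le i\le\log_2N$, by setting
$$\theta_S=\bigoplus_i\frac{2^{-i/4}}2\,\phi_S^{k_i},\qquad g_{B,z}=\bigoplus_i\frac{2^{i/4}\sqrt j}4\,\psi_{B,z}^{k_i}.$$
Both squared norms are at most $\frac14\sum_i2^{-i/2}<0.86$. Every scale contributes nonnegatively to $\langle g_{B,z},\theta_S\rangle$. At the scale with $1\le h/k_i<2$, the right side of (12) is at least $1/(4|B|)$. Hence
$$\langle g_{B,z},\theta_S\rangle\ge\frac{\sqrt j}{32|B|}=2\delta.$$

Finally, we reduce the dimension. By Johnson & Lindenstrauss (1984), any $K$ vectors of norm at most $1$ admit a linear map into dimension $O(\delta^{-2}\log K)$ that changes their inner products and squared norms by at most $\delta$. Here $\log K=O(n\log n)$ and $1/(72n)\le\delta\le1/64$. Linearity preserves the zero sums, so the images have all the required properties. □

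## 5. Conclusion

Some forgetting is necessary even when tasks are IID and memory is unlimited. Optimal regret requires cumulative forgetting of order $\sqrt T$ on Lipschitz tasks, but only of constant order on 1-smooth tasks. These are worst-case rates for convex composite losses, and we have not optimized their constants.

Two questions remain outside this analysis. The lower bound uses dimension proportional to $T$, and we have not determined the tradeoff in smaller dimensions. Algorithm 1 stores every task, and we have not addressed how much memory is needed when $\Lambda\ll\sqrt T$.
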